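# On jointly reachable equilibria in supermodular games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper characterises the sets of equilibria that best-response dynamics can reach from a common initial profile, in finite binary-action supermodular games with unique best responses. Every chain of equilibria is *jointly reachable* in this sense. A jointly reachable set also remains so when members are removed, or when the least and greatest equilibria are added. Under any fixed bound on the number of players who revise at once, there are no other restrictions: every finite lattice, with every family of subsets obeying these rules, arises from some game. Without a bound, a single profile reaches every equilibrium, although this can require at least $n-7$ of the $n$ players to move together.

## 1 Introduction

The pure equilibria of a supermodular game form a lattice (Topkis, 1979; Vives, 1990; Zhou, 1994). Which of them is eventually played depends on where play starts and on who revises when. In this paper, I ask how much the starting point can leave undecided. Call a set of equilibria *jointly reachable* if some one profile has a best-response path to each of its members. Which families of sets can be the jointly reachable ones, and how much of the answer can be read off the lattice?

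The question is prompted by Neary (2026). He shows that, with binary actions, any two comparable equilibria are the least and greatest equilibria reachable from some profile. He also shows that the equilibria between them, which make up the profile's *equilibrium envelope*, need not all be reachable from that profile. A better choice of profile might still reach them all.

My first result is that a better choice always reaches a whole chain, however long. The construction also gives a converse to Neary's theorem that envelopes contract: every nested sequence of intervals appears among the envelopes along a single path.

The main result is a complete characterisation. The jointly reachable sets include all chains, and are closed under taking subsets and under adding the two extremal equilibria. Theorem 2 shows that every family with these three properties, on every finite lattice, occurs in some game. This holds when players revise one at a time, and equally when up to $q$ may revise together, for any fixed $q$. So chains are the only sets whose joint reachability the lattice guarantees. Moreover, the equilibria reachable from a profile need not form a lattice. They can form any finite partially ordered set with a least and a greatest element.

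Removing the bound on group size changes the answer. Every interval of the lattice, including the whole lattice, is then exactly the set reachable from some profile. One simultaneous revision per path is enough, but it may have to involve nearly everybody.

Throughout, games are finite, each player has two actions, and best responses are unique. Section 2 gives the definitions and Section 3 the restrictions that hold in every game. Section 4 presents a six-player example, and Section 5 proves the characterisation. Section 6 treats groups of unrestricted size, and Section 7 concludes.

### Relation to the literature

Milgrom and Roberts (1990) bound adaptive play by the extremal equilibria. Neary (2026), the closest paper, gives exact bounds for each initial profile. I use his theorem on generating intervals as a building block in Theorem 1. His examples of unreachable equilibria concern a chosen profile, whereas the obstructions here hold at all profiles at once.

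Binary-action supermodular games correspond to monotone Boolean networks without self-loops. Melliti et al. (2013) show that every state of a monotone network has a short asynchronous path to a fixed point. Melliti et al. (2016) use the middle layers of the cube to simulate any network without negative loops by a monotone one. I borrow the idea that monotonicity leaves these layers free. Their simulated fixed points form an antichain, however, and updates occur one at a time. In Theorem 2 the whole lattice is prescribed and groups may revise.

Klarner et al. (2020) compute, for a given network, the partition of states according to the attractors they can reach. Noual (2011) studies what synchronous updates add to asynchronous ones. Johnston et al. (2023) show that in almost every generic game with many players and a pure equilibrium, every non-equilibrium profile reaches every pure equilibrium.

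Finally, the blocks and weights that begin the proof of Theorem 2 adapt the representation of a lattice by the cyclic flats of a matroid, and the function $r$ there is the associated rank formula (Sims, 1980; Bonin and de Mier, 2008). No matroid theory is needed to follow the proof.

## 2 Supermodular games and joint reachability

There is a set $N$ of $n$ players, each with actions $a<b$. I identify a profile with the set $x\subseteq N$ of players choosing $b$, so profiles are ordered by inclusion. Player $i$ has a unique best response $\mathrm{BR}_i(x)$, which depends only on $x\setminus\{i\}$. She is *content* at $x$ if she is playing it.

Payoffs have increasing differences, so each $\mathrm{BR}_i$ is nondecreasing. Conversely, any such functions come from a supermodular game: let $a$ pay $0$, and let $b$ pay $1$ where it is to be the best response and $-1$ elsewhere. I therefore describe games by their best responses. Write $\mathcal E$ for the lattice of pure equilibria, and $\bot$ and $\top$ for the least and greatest elements of a lattice.

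In a *$q$-step*, at most $q$ players, none of them content, switch action simultaneously. A path of $1$-steps is *asynchronous*. Let $\mathcal R_q(x)$ be the set of equilibria reachable from $x$ by $q$-steps, with $q=\infty$ meaning that there is no bound. The family of *jointly reachable* sets is
$$\mathcal K_q=\{S\subseteq\mathcal E: S\subseteq\mathcal R_q(x)\text{ for some profile }x\}.$$
By monotonicity, a path that starts weakly above (below) an equilibrium stays weakly above (below) it.

Let $U(x)$ be the result of *contagion up*, in which best responses from $a$ to $b$ are made one at a time until none is left. Define *contagion down*, $D(x)$, symmetrically. Neary (2026, Theorems 1–4) proves the following.

- The least and greatest members of $\mathcal R_1(x)$ are $U(D(x))$ and $D(U(x))$. The interval of $\mathcal E$ between them is the *envelope* $\mathcal J(x)$, and it weakly shrinks along every path.
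- For any equilibria $e\subseteq f$, there is a profile $z$ with $D(z)=e$ and $U(z)=f$.

I need one more tool. Like Neary's proof of the second statement, it runs best responses backwards. It does not use supermodularity.

**Proposition 1 (Backtracking).** *For any profiles $x$ and $y$, there is a profile $z$ with $x\cap y\subseteq z\subseteq x\cup y$ such that an asynchronous path leads from $z$ to $x$, and no player whose action differs between $z$ and $y$ is content at $z$.*

*Proof.* Start with $z=x$. If some player whose action differs from $y$ is content, switch her action. Her best response is unchanged, so at the new profile she has a best response that restores the old one. Each switch brings $z$ closer to $y$, so the procedure stops. ∎

## 3 Chains and extremal equilibria

**Theorem 1 (Reaching a chain).** *Let $e^0\subset\dots\subset e^m$ be equilibria. There are profiles $z(s,t)$, for $0\le s\le t\le m$, with $z(s,s)=e^s$ and $\mathcal J(z(s,t))=[e^s,e^t]_{\mathcal E}$, such that an asynchronous path leads from $z(s,t)$ to $z(s',t')$ whenever $s\le s'\le t'\le t$. In particular, every chain of equilibria belongs to $\mathcal K_1$.*

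The chain divides the players into layers, and I place each layer where it can tip either way. The lowest undecided layer can then always be tipped up, and the highest can always be tipped down.

*Proof.* For $1\le j\le m$, choose $z^j$ with $D(z^j)=e^{j-1}$ and $U(z^j)=e^j$. Put $Z_j=z^j\setminus e^{j-1}$, a subset of the layer $e^j\setminus e^{j-1}$, and define
$$z(s,t)=e^s\cup Z_{s+1}\cup\dots\cup Z_t.$$

Let $s<t$. Then $z(s,t)\cap e^{s+1}=z^{s+1}$. By monotonicity, the upward revisions that take $z^{s+1}$ to $e^{s+1}$ remain best responses when made, in the same order, from $z(s,t)$. They lead to $z(s+1,t)$. Likewise $z(s,t)\cup e^{t-1}=z^t$, so the downward revisions that take $z^t$ to $e^{t-1}$ lead from $z(s,t)$ to $z(s,t-1)$.

Repeating these moves gives the required paths. Finally, $z(s,t)$ lies between $e^s$ and $e^t$ and reaches both, so they are the endpoints of its envelope. ∎

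The endpoints of nested intervals form a chain, and the paths above tip each layer at most once. This gives the converse to envelope contraction.

**Corollary 1 (Envelope histories).** *For any intervals $J_1\supseteq\dots\supseteq J_p$ of $\mathcal E$, some asynchronous path, on which nobody revises twice, passes in order through profiles with envelopes $J_1,\dots,J_p$.*

The extremal equilibria can be added to any jointly reachable set, whether or not it is a chain.

**Proposition 2 (Adding the extremes).** *For every $q$, if $S\in\mathcal K_q$ then $S\cup\{\bot,\top\}\in\mathcal K_q$.*

*Proof.* Let $S\subseteq\mathcal R_q(x)$. Proposition 1 with $y=N$ gives a profile $z$ that leads to $x$ and at which every player choosing $a$ prefers $b$. So $U(z)=N$, and $z$ reaches $D(N)=\top$. Applying Proposition 1 to $z$ with $y=\varnothing$ gives, symmetrically, a profile that leads to both $z$ and $\bot$. ∎

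## 4 An example

Two incomparable equilibria need not be jointly reachable. Take six players in two teams of three, $A$ and $A'$. A player earns $2$ for each teammate whose action matches hers, and $1$ for each such member of the other team. She therefore prefers $b$ exactly when the others choosing $b$ carry at least $4$ of the total weight $7$.

Teammates agree in equilibrium, since a player at $a$ sees more weight on $b$ than a teammate at $b$ does. The equilibria are $\varnothing$, $A$, $A'$ and $N$.

Write $s=|x\cap A|$ and $t=|x\cap A'|$, and consider the profiles with $s\ge2$ and $t\le1$. A single switch could enter this set in two ways:

- It could raise $s$ from $1$ to $2$ while $t\le1$. But that player sees weight at most $3$, and is content with $a$.
- It could lower $t$ from $2$ to $1$ while $s\ge2$. But that player sees weight at least $4$, and is content with $b$.

Hence $A$ is asynchronously reachable only from inside this set, and $A'$ only from its mirror image. The two sets are disjoint, so $\mathcal K_1$ consists of the chains alone.

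This obstruction is fragile. At $(s,t)=(2,1)$ nobody is content, and two players moving together can produce either $A$ or $(1,2)$, from which $A'$ is reachable. The general construction has to withstand such moves.

## 5 Characterising joint reachability

**Theorem 2 (Jointly reachable sets).** *Fix an integer $q\ge1$, a finite lattice $L$, and a family $\mathcal K$ of subsets of $L$. There is a binary-action supermodular game with unique best responses, and an isomorphism from $L$ to $\mathcal E$ carrying $\mathcal K$ onto $\mathcal K_q$, if and only if*

1. *every subset of a member of $\mathcal K$ is in $\mathcal K$;*
2. *every chain of $L$ is in $\mathcal K$;*
3. *$S\in\mathcal K$ implies $S\cup\{\bot,\top\}\in\mathcal K$.*

*The game can be chosen so that $\mathcal K_1=\dots=\mathcal K_q$.*

The construction gives each lattice element a cost at each profile, in such a way that the nearly cheapest elements always form a chain. The profiles where $e$ is nearly cheapest are its *core*. Players just outside the core are told to move away from it. On its own, this would make only chains jointly reachable.

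For each $S\in\mathcal K$, I then add a *hub*, joined to the core of each $e\in S$ by a *corridor* and a *gate*. The main work is to show that all the instructions are compatible with monotone best responses.

*Proof.* Necessity follows from Theorem 1 and Proposition 2. For sufficiency, let $\ell=|L|$. If $\ell=1$, one player with a dominant action will do, so assume $\ell\ge2$. Put $L^\circ=L\setminus\{\bot,\top\}$ and $\mathcal S=\{S\in\mathcal K:S\subseteq L^\circ\}$. Note that $\varnothing\in\mathcal S$.

*Step 1: Players and costs.* Fix an order-preserving bijection $\rho:L\to\{0,\dots,\ell-1\}$, and set
$$H=\ell+2,\qquad \delta=q+2H\ell,\qquad w(e)=1000\delta\,|\{f\in L:f\not\ge e\}|,\qquad k=w(\top).$$
Then $w(\bot)=0$, and $w(f)\ge w(e)+1000\delta$ whenever $e<f$. For incomparable $e$ and $f$,
$$w(e\wedge f)+w(e\vee f)\le w(e)+w(f)-1000\delta. \tag{1}$$
Indeed, the elements weakly above $e\vee f$ are those weakly above both. The elements weakly above $e\wedge f$ include those weakly above either, and also $e\wedge f$ itself.

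The players form disjoint blocks, each of size $k+1000\delta$. There is a block $B_e$ for each $e\in L^\circ$ and a block $T_S$ for each $S\in\mathcal S$. The intended equilibria are
$$E_\top=N,\qquad E_e=\bigcup\{B_f:f\in L^\circ,\ f\le e\}\quad\text{for }e\ne\top.$$
We have $E_e\subseteq E_f$ exactly when $e\le f$, and $E_e\cap E_f=E_{e\wedge f}$. Define the cost of $e$, the least cost, and the gap between them by
$$c_e(x)=|x\setminus E_e|+w(e),\qquad r(x)=\min_{e\in L}c_e(x),\qquad g_e(x)=c_e(x)-r(x).$$
Say that $e$ is *close* at $x$ if $g_e(x)\le200\delta$. Two facts will be used repeatedly.

**(A)** *If $|x\setminus y|\le1$, $e$ is close at $x$, and $f$ is close at $y$, then $e$ and $f$ are comparable.*

Since $|x\cap(E_e\setminus E_f)|\le|y\cap(E_e\setminus E_f)|+1$, we have
$$|x\setminus E_{e\wedge f}|+|y\setminus E_{e\vee f}|\le|x\setminus E_e|+|y\setminus E_f|+1.$$
If $e$ and $f$ were incomparable, adding (1) would give $g_e(x)+g_f(y)\ge1000\delta-1$.

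**(B)** *If $|x\setminus(T_S\cup B_e)|\le200\delta$, no element of $L^\circ\setminus\{e\}$ is close at $x$. If $|x\setminus T_S|\le200\delta$, no element of $L^\circ$ is.*

For the first claim, let $f\in L^\circ$. If $f\not\ge e$, then $c_f(x)-c_\bot(x)=w(f)-|x\cap E_f|\ge800\delta$. If $f>e$, then $c_f(x)-c_e(x)=w(f)-w(e)-|x\cap(E_f\setminus E_e)|\ge800\delta$. For the second claim, the comparison with $c_\bot$ works for every $f\in L^\circ$.

*Step 2: Regions and instructions.* For a *tilt* $h\in\{0,\dots,H\}$, let
$$r_h(x)=\min_{e\in L}\,[\,c_e(x)-2h\rho(e)\,],$$
and call every minimiser an *$h$-leader* at $x$. Then $r-2H\ell\le r_h\le r$, and every leader has gap at most $\delta$.

Given $Y\subseteq N$, to *apply $(Y,h)$ at $x$* is to issue the following instructions for every $h$-leader $e$ at $x$:
$$\mathrm{BR}_i(x)=b\ \text{ for } i\in E_e\setminus Y,\qquad \mathrm{BR}_i(x)=a\ \text{ for } i\in Y\setminus E_e.$$

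A *region* is specified by a set $Y$, a weight $\theta$, a radius $\sigma$ and a tilt $h$. Define its *distance* $d$ and a tilted version $\varphi$ by
$$d(x)=|x\setminus Y|+\theta-r(x),\qquad \varphi(x)=|x\setminus Y|+\theta-r_h(x)-\sigma.$$
The region is the set $\{\varphi\le0\}$, and its *border* is $\{0<\varphi\le q\}$. The bounds on $r_h$ give a third fact.

**(C)** *If $d(x)\le\sigma-\delta$, then $x$ is in the region. If $x$ is in the region or its border, then $d(x)\le\sigma+\delta$.*

I use the following regions, for $S\in\mathcal S$ and $e\in L^\circ$. Corridor $(S,e)$ exists only when $e\in S$.

| Region | $Y$ | $\theta$ | $\sigma$ | $h$ | Distance |
|---|---|---|---|---|---|
| hub $S$ | $T_S$ | $k$ | $100\delta$ | $1$ | $d_S(x)=\lvert x\setminus T_S\rvert+g_\top(x)$ |
| gate $e$ | $B_e$ | $w(e)$ | $100\delta$ | $2$ | $d_e(x)=\lvert x\cap(E_e\setminus B_e)\rvert+g_e(x)$ |
| corridor $(S,e)$ | $T_S\cup B_e$ | $k$ | $10\delta$ | $3$ | $d_{S,e}(x)=\lvert x\setminus(T_S\cup B_e)\rvert+g_\top(x)$ |
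| core $e$ | $E_e$ | $w(e)$ | $\delta$ | $3+\rho(e)$ | $g_e(x)$ |

By (C), $e$ is close throughout gate $e$, core $e$ and their borders. The inequalities $r(x)\le|x|$ and $r(x)\le|x\setminus B_e|+w(e)$ give a last fact.

**(D)** *Each of $d_S(x)+|x\cap T_S|$, $\ d_{S,e}(x)+|x\cap T_S|$ and $d_e(x)+|x\cap B_e|$ is at least $1000\delta$.*

Put $k^*=k-2\rho(\top)$. The *track* of $S$ consists of the profiles $x$ with $|x|=k^*$ and $x\subseteq T_S\cup B_e$ for some $e\in S$. Each region is *guarded*, meaning that its pair $(Y,h)$ is applied, at the following profiles.

- Hub $S$ is guarded on its border and on the track of $S$.
- Corridor $(S,e)$ is guarded on its border, except at profiles in hub $S$ or gate $e$.
- Gate $e$ and core $e$ are guarded on their borders, except at profiles in some corridor $(S,e)$.

In addition, $(\varnothing,0)$ and $(N,H)$ are applied at every profile.

*Step 3: Consistency.* I claim that no player $i$ is told $b$ at $x$ and $a$ at $y$ when $x\setminus\{i\}\subseteq y$. Suppose otherwise. Let the first instruction come from $(Y,h)$ with leader $v$, and the second from $(Y',h')$ with leader $u$. Thus
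$$i\in E_v\setminus Y,\qquad i\in Y'\setminus E_u.$$
By (A), $u$ and $v$ are comparable, so $u<v$. Put $Z=E_v\setminus E_u$ and $p=\rho(v)-\rho(u)$. Since $v$ and $u$ are leaders,
$$w(v)-w(u)-|x\cap Z|\le2hp,\qquad w(v)-w(u)-|y\cap Z|\ge2h'p.$$
Hence $-1\le|y\cap Z|-|x\cap Z|\le2(h-h')p$. As $1\le p\le\ell$, this gives
$$h\ge h'\qquad\text{and}\qquad|(y\setminus x)\cap Z|\le\delta. \tag{2}$$

The pair $(\varnothing,0)$ never prescribes $a$ and has strictly the lowest tilt. The pair $(N,H)$ never prescribes $b$ and has strictly the highest. So neither is involved. The instructions therefore come from a region $P$ guarded at $x$ and a region $Q$, of weakly lower tilt, guarded at $y$. There are four cases, and I use (C) throughout.

*Case 1: $Q$ is core $e$.* Then $P$ is core $f$ with $\rho(f)\ge\rho(e)$. By (A), $e\le f$. So $i\in E_e\subseteq E_f=Y$, a contradiction.

*Case 2: $Q$ is corridor $(S,e)$.* Since $i\in T_S\cup B_e$, both $y$ and $x$ have at most $11\delta$ members outside $T_S\cup B_e$.

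Suppose $P$ is corridor $(S',f)$. Then $S'=S$ by (D), and $f\ne e$ because $i\notin Y$. Hence $d_S(x)=d_{S,f}(x)+|x\cap B_f|\le22\delta$. So $x$ is in hub $S$, where $P$ is not guarded.

Otherwise $P$ is a core, and by (B) it is core $e$. Then $i\in T_S$, so $v=\top$, and $u\in\{\bot,e\}$ by (B). Thus $Z\supseteq N\setminus E_e$, and (2) gives $c_e(y)\le c_e(x)+\delta$. Since $r(y)\ge r(x)-1$ and $g_e(x)\le2\delta$, we get $g_e(y)\le4\delta$, and hence $d_e(y)\le15\delta$. So $y$ is in gate $e$, where $Q$ is not guarded.

*Case 3: $Q$ is gate $e$.* Now $i\in B_e$, so $B_e\subseteq Z$, because $Z$ is a union of blocks. From $d_e(y)\le101\delta$, (D) and (2), we obtain
$$|x\cap B_e|\ge898\delta,\qquad|x\cap(E_e\setminus B_e)|\le101\delta.$$
If $P$ is corridor $(S,f)$, then $f\ne e$ because $i\notin Y$. So $d_{S,f}(x)\ge898\delta$, and $x$ is not on the border of $P$.

If $P$ is gate $f$ or core $f$, then again $f\ne e$, and $f$ is comparable with $e$ by (A). If $f<e$, then $g_f(x)\ge w(f)-|x\cap E_f|\ge899\delta$. If $f>e$, then $i\in E_f$, so $P$ is the gate, and $d_f(x)\ge|x\cap B_e|\ge898\delta$. Either way, $x$ is not on the border of $P$.

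*Case 4: $Q$ is hub $S$.* Now $i\in T_S$, so $v=\top$ and $g_\top(x)\le\delta$. Also $x\setminus T_S\subseteq y$. Since $y$ is on the border or the track, either $|x\setminus T_S|\le101\delta$, or $x\subseteq T_S\cup B_e$ for some $e\in S$.

Suppose $P$ is hub $S'$ or a corridor of $S'$. Then $S'\ne S$ because $i\notin Y$, so $|x\cap T_{S'}|\le101\delta$. If $x$ is on the border of $P$, this contradicts (D). If $x$ is on the track of $S'$, then $d_{S',f}(x)=g_\top(x)\le\delta$ for some $f\in S'$, which also contradicts (D).

Otherwise $P$ is gate $f$ or core $f$. By (B), we must have $x\subseteq T_S\cup B_e$ with $f=e\in S$. Then $d_{S,e}(x)=g_\top(x)\le\delta$. So $x$ is in corridor $(S,e)$, where $P$ is not guarded.

This proves the claim. Now set $\mathrm{BR}_i(y)=b$ if and only if $i$ is told $b$ at some $x$ with $x\setminus\{i\}\subseteq y$. This function is nondecreasing and ignores $i$'s own action. By the claim, it obeys every instruction. These best responses define the game.

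*Step 4: The equilibria.* The game is invariant under permutations of players within a block. Suppose $i\in x$ and $j\notin x$ share a block. Then
$$\mathrm{BR}_j(x)=\mathrm{BR}_i\big((x\setminus\{i\})\cup\{j\}\big)\ge\mathrm{BR}_i(x),$$
so they are not both content. Every equilibrium is therefore a union of blocks.

Let $x$ be a union of blocks, and let $e$ be least with $x\subseteq E_e$. If $f>e$, then $c_f(x)=w(f)\ge c_e(x)+1000\delta$. If $f\not\ge e$, a whole block of $x$ lies outside $E_f$, and again $c_f(x)\ge c_e(x)+1000\delta$. So $e$ is the only leader for every tilt.

The pairs $(\varnothing,0)$ and $(N,H)$ then make $b$ the best response of exactly the players in $E_e$. Hence the equilibria are precisely the sets $E_e$, and I identify $E_e$ with $e$. Also $g_e(E_e)=0$, so $E_e$ lies in core $e$ for each $e\in L^\circ$.

*Step 5: Every member of $\mathcal K$ is jointly reachable.* Let $S\in\mathcal S$, and fix $z\subseteq T_S$ with $|z|=k^*$. Take any $e\in S$, and consider a track profile $x\subseteq T_S\cup B_e$.

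By (B), its $1$-leaders are among $\bot$, $e$ and $\top$. The tilted costs of $\bot$ and $\top$ both equal $k^*$. So either $e$ is a $1$-leader or both $\bot$ and $\top$ are. In each case, the hub tells everyone in $T_S$ to play $a$ and everyone in $B_e$ to play $b$.

If there is a player $j\in x\cap T_S$, let her switch to $a$. Any $i\in B_e\setminus x$ can then switch to $b$, because $(x\setminus\{j\})\cup\{i\}$ is on the track and $\mathrm{BR}_i$ ignores her own action. Repeating these two moves leads asynchronously from $z$ to a track profile inside $B_e$.

There the tilted cost of $e$ is at most $w(e)<k^*$, so $e$ is the $1$-leader and everyone in $E_e$ is told $b$. By monotonicity, the remaining members of $E_e$ can switch one at a time. Thus $S\subseteq\mathcal R_1(z)$. Every member of $\mathcal K$ lies in $S\cup\{\bot,\top\}$ for some $S\in\mathcal S$, so Proposition 2 gives $\mathcal K\subseteq\mathcal K_1$.

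*Step 6: Nothing else is jointly reachable.* For $e\in L^\circ$, let $V_e$ be the union of core $e$, gate $e$, and the corridors $(S,e)$ and hubs $S$ with $e\in S$. I claim that no $q$-step enters $V_e$.

Suppose one leads from $x\notin V_e$ to a profile $y$ in one of these regions, with data $(Y,h,\varphi)$. Adding a player to a profile raises each of $|x\setminus Y|$ and $r_h(x)$ by $0$ or $1$, so each switch changes $\varphi$ by at most $1$. Hence $x$ is on the border. The exceptions listed in Step 2 for this region all lie inside $V_e$, so the region is guarded at $x$.

Let $f$ be an $h$-leader at $x$. Nobody in $E_f\setminus Y$ switches down, and nobody in $Y\setminus E_f$ switches up. Therefore
$$|y\setminus Y|-c_f(y)\ge|x\setminus Y|-c_f(x).$$
Since $r_h\le c_f-2h\rho(f)$ everywhere, with equality at $x$, it follows that $\varphi(y)\ge\varphi(x)>0$. This contradiction proves the claim.

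Now fix any profile $x$, and put $I=\mathcal R_q(x)\cap L^\circ$. Since $E_e\in V_e$, the claim gives $x\in V_e$ for every $e\in I$.

Suppose $x$ lies in hub $S$ or in a corridor of $S$. By (C) and (D), it lies in no hub or corridor of any other $S'$. By (B), it lies in gate $e$ or core $e$ only if $e\in S$. So $I\subseteq S$. If instead $x$ lies in no hub or corridor, then every $e\in I$ is close at $x$, and $I$ is a chain by (A).

Conditions 1–3 now give $\mathcal R_q(x)\in\mathcal K$. Hence $\mathcal K_q\subseteq\mathcal K\subseteq\mathcal K_1\subseteq\mathcal K_q$. ∎

The game has $O(|\mathcal K|\,\ell\,(q+\ell^2))$ players. For fixed $L$ and $\mathcal K$, the permitted groups are thus a positive fraction of the population, however large $q$ is.

Neary's theorem that $\mathcal R_1(x)$ has a least and a greatest member turns out to be the only restriction on its shape.

**Corollary 2 (Shapes of reachable sets).** *For each finite $q$, every finite partially ordered set with a least and a greatest element is isomorphic to $\mathcal R_q(x)$ for some game and profile $x$.*

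*Proof.* Embed the ordered set $P$ in its lattice $L$ of nonempty down-sets, which preserves both extremes. Let $\mathcal K$ consist of the chains of $L$ and the subsets of $P$. This family satisfies conditions 1–3. Either $P$ is not a chain or $P=L$, so $P$ is maximal in $\mathcal K$. In the game given by Theorem 2, a profile that reaches all of $P$ therefore reaches no other equilibrium. ∎

The *width* of a lattice is the size of its largest antichain. By Dilworth (1950), it equals the least number of chains that cover the lattice. Theorem 1, and Theorem 2 applied to the family of chains, give the following.

**Corollary 3 (Number of starting points).** *Fix a finite $q$. The least number of initial profiles that between them reach every equilibrium by $q$-steps is at most the width of $\mathcal E$. For every finite lattice, some game with that equilibrium lattice attains the bound.*

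## 6 Unrestricted simultaneous revision

In Theorem 2, the bound $q$ is fixed before the game is chosen. If any group may revise, one starting point is always enough.

**Theorem 3 (Reaching a whole interval).** *For any equilibria $e\subseteq f$, there is a profile $z$ with $\mathcal R_\infty(z)=[e,f]_{\mathcal E}$. Each equilibrium in the interval is reached by a path that is asynchronous except possibly at its last step. In particular, $\mathcal K_\infty$ contains every subset of $\mathcal E$.*

*Proof.* List the interval as $y^1,\dots,y^m$. Set $z^0=e$, and obtain $z^j$ by applying Proposition 1 to $z^{j-1}$ and $y^j$. An asynchronous path runs from $z=z^m$ through $z^{m-1},\dots,z^1$. At $z^j$, nobody whose action differs from $y^j$ is content, so one simultaneous revision produces $y^j$. Every $z^j$ lies between $e$ and $f$, so no equilibrium outside the interval is reachable. ∎

Supermodularity enters this argument only in the last sentence. In any finite binary-action game with unique best responses, the same procedure finds one profile that reaches every pure equilibrium.

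One might hope that strategic complementarities keep the final group small. They do not.

**Proposition 3 (Nearly everybody may have to move).** *For every even $n\ge12$, there is an $n$-player binary-action supermodular game with unique best responses in which two equilibria are not jointly reachable by $(n-8)$-steps.*

*Proof.* Take teams $A$ and $A'$, each of size $m=n/2$. For each team and each $j$ with $3\le j\le m-4$, form the graph joining every $j$-element subset of the team to its $(j+1)$-element supersets in the team. All degrees are at least $4$. Every graph can be oriented so that in-degree and out-degree differ by at most one at each vertex. Fix such orientations, so that every vertex receives at least two edges.

Suppose player $i$ sees $p$ other players choosing $b$, among whom her teammates form a set $J$ of size $j$. Her best response is $a$ if $j=0$ and $b$ if $j=m-1$. Otherwise it is $a$ if $p<m$ and $b$ if $p>m$. In the remaining case $p=m$, it is

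- $b$ if $j\in\{1,2\}$, and $a$ if $j\in\{m-3,m-2\}$;
- for $3\le j\le m-4$, $b$ exactly when the edge between $J$ and $J\cup\{i\}$ points to $J\cup\{i\}$.

When another player switches to $b$, $p$ rises and $j$ does not fall, so these best responses are nondecreasing. Both $A$ and $A'$ are equilibria.

Write $s=|x\cap A|$ and $t=|x\cap A'|$, and let $V$ be the set of profiles with $s\ge m-1$ and $t\le1$. No step enters $V$ from a profile at which two members of $A$ are content with $a$, or two members of $A'$ are content with $b$. Take $x\notin V$.

If $s+t\le m$, then $s\le m-2$. The members of $A$ choosing $a$ have $j=s$ and $p=s+t\le m$. At least two are content, unless $s+t=m$ and $s\in\{1,2\}$. In that event, entering $V$ takes at least $(m-1-s)+(t-1)\ge n-6$ switches.

If $s+t\ge m+1$, then $t\ge2$. The members of $A'$ choosing $b$ have $j=t-1$ and $p=s+t-1\ge m$. At least two are content, unless $s+t=m+1$ and $t\in\{m-2,m-1\}$. In that event, entering $V$ takes at least $(m-1-s)+(t-1)\ge n-7$ switches.

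So $(n-8)$-steps reach $A$ only from $V$. By symmetry, they reach $A'$ only from the mirror image of $V$, which is disjoint from $V$. ∎

## 7 Conclusion

In binary-action supermodular games with unique best responses, a single initial profile can always leave open a whole chain of equilibria. Under any fixed bound on group size, three simple conditions describe exactly which families of sets can be left open. Without a bound, the whole lattice can be.

The games built for Theorem 2 use general monotone best responses. The example shows that pairwise coordination already produces obstructions, but I do not know whether every family in Theorem 2 can arise from threshold games on undirected networks.
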